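# On Identifying Maximum Stable Sets from Approximate Theta Solutions in Graphs One Vertex or Two Edges Away from Perfect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yıldırım and Fan-Orzechowski showed that, in a perfect graph $G$ on $n$ vertices, the large components of any solution of the theta problem with error below $\alpha(G)/(n+1)$ identify vertices of maximum stable sets. We ask whether this extends to *exact* graphs, those whose optimal solutions are the convex combinations of maximum stable sets. For every $\eta>0$, we construct exact graphs that become perfect when one vertex is deleted, together with solutions of error at most $2^{-2^{cn}}$, where $c=c(\eta)>0$. These solutions give weight at least $1-\eta$ to a vertex in no maximum stable set and at most $\eta$ to every vertex in one. The same inversion occurs on the central path, and feasible interior-point methods that move along segments in the wide neighborhood need exponentially many steps to get past it. For a family of exact graphs two edges away from perfect, the linear error bound of the perfect case degrades to a Hölder bound with best exponent $2^{-(n-6)/4}$. Conversely, error $2^{-2^{O(n^2)}}$ suffices for every exact graph.

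**Keywords:** maximum stable sets, Lovász's theta function, perfect graphs, error bounds, interior-point methods

## 1. Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices, with stability number $\alpha(G)$ and clique cover number $\bar\chi(G)$. Lovász's theta number [8] is the value of a semidefinite program (SDP) and satisfies
$$\alpha(G)\le\vartheta(G)\le\bar\chi(G).$$
For perfect graphs the three numbers agree on every induced subgraph. A maximum stable set can then be found by deleting vertices and watching the theta number [4].

Yıldırım and Fan-Orzechowski [16] obtained a more economical method by using the *solution* of the theta problem in place of its value. Call a vertex *good* if it lies in some maximum stable set, and *bad* otherwise. For a perfect graph, they proved that a solution $x$ with error $\epsilon\le1$ has $x_j\le\epsilon$ at every bad vertex. They also proved that some component exceeds $\epsilon$ if $\epsilon<\alpha(G)/(n+1)$ [16, Propositions 3.1 and 3.2]. Their algorithm selects a vertex of largest degree among those with $x_i>\epsilon$, deletes it and its neighbors, and repeats.

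Their test set was screened for an integral theta number and included imperfect graphs, yet the algorithm succeeded on every instance. This suggests asking how much of the guarantee depends on perfection. We call $G$ *exact* if the optimal vectors $x$ of its theta problem are precisely the convex combinations of incidence vectors of maximum stable sets. With error zero, the method of [16] is correct on every exact graph (Lemma 2.2). For these graphs, accuracy is the only issue.

We show that one vertex suffices to take the required accuracy from inverse linear to doubly exponential. Our results are as follows.

- There are exact graphs with $n=4m+6$ and $\alpha=6$, perfect after deleting two edges, in which the largest possible weight of a bad vertex at error $\epsilon\le1$ lies between $\epsilon^{2^{-m}}/128$ and $27\epsilon^{2^{-m}}$ (Theorem 3.1).
- There are exact graphs of bounded stability number, perfect after deleting one vertex, in which a solution with doubly exponentially small error gives almost full weight to a bad vertex and almost none to any good vertex (Theorem 3.2). No threshold then selects a nonempty set of good vertices only.
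- On the latter graphs the central path shows the same inversion. With a feasible path-following solver in the wide neighborhood, the algorithm of [16] fails unless the solver takes exponentially many steps. Section 4 gives the precise assumptions.

Proposition 3.1 shows that doubly exponential accuracy is always enough for exact graphs. Proposition 3.2 shows that the older method, which uses only theta values, still works with error below $1/n$ on all graphs one vertex away from perfect. The obstruction is therefore specific to reading vertices from the solution.

Other extraction methods for perfect graphs include Alizadeh's random perturbation of the weights [1] and the rounding scheme of Gong, Cifuentes, and Toriello [3], which needs one SDP on several subclasses. For general SDPs, Sturm [14] proved an error bound with exponent $2^{-d}$, where $d$ is the singularity degree, and showed that it is sharp. See [11, 13] for later developments. Singularity degree linear in the matrix order is known for matrix completion [15] and, by recent work of Hu [6], for SDP–RLT relaxations of binary programs. Doubly exponential quantities also occur in sum-of-squares proofs [10, 12].

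Hu's result is the closest to ours. It encodes its difficulty in linear equations obtained from a Vandermonde matrix. Here the only data is an unweighted graph, which must moreover be within one vertex or two edges of a perfect graph. We borrow the idea of iterating a square root from Sturm's example, and we count line segments in a neighborhood of the central path as Allamigeon et al. [2] do for linear programming. The new ingredient is a construction in which all the square roots share a single obstruction to perfection, or two in the edge version.

Section 2 reviews the theta function and develops the construction. Section 3 treats approximate solutions, and Section 4 treats the extraction algorithm. Section 5 concludes.

### 1.1. Notation

We write $e$ and $J$ for the all-ones vector and matrix, $A\bullet B$ for the trace inner product, and $E_{ij}=e_ie_j^T+e_je_i^T$. The incidence vector of $S$ is $\chi^S$. For numbers $x_i$ or vectors $u_i$, we put $x(S)=\sum_{i\in S}x_i$ and $u(S)=\sum_{i\in S}u_i$. We omit the argument of $\alpha$ and $\vartheta$ when it is clear. Throughout, $m\ge2$ is an integer and
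$$\delta:=2^{-2^m}.$$

## 2. Theta function: Transformations and a construction

We use the three formulations considered in [16], each of which has value $\vartheta(G)$ [4, 9]:
$$\begin{aligned}
\text{(T1)}\quad&\max\{J\bullet X:\ I\bullet X=1,\ X_{ij}=0\ (ij\in E),\ X\succeq0\},\\
\text{(T2)}\quad&\min\Big\{\lambda:\ Z=\lambda I-\sum_{ij\in E}y_{ij}E_{ij}-J\succeq0\Big\},\\
\text{(T3)}\quad&\max\{e^Tx:\ x\in TH(G)\}.
\end{aligned}$$
Here $x\in TH(G)$ if and only if $x$ has a *representation*, that is, vectors $u_0$ and $u_i$ ($i\in V$) with
$$\|u_0\|=1,\qquad\langle u_0,u_i\rangle=\|u_i\|^2=x_i,\qquad\langle u_i,u_j\rangle=0\quad(ij\in E).$$
For every clique $C$, a representation satisfies
$$\|u(C)\|^2=x(C),\qquad\|u_0-u(C)\|^2=1-x(C).\tag{1}$$
In particular, $x(C)\le1$. The *error* of $x\in TH(G)$ is $\vartheta-e^Tx$. If $G$ is perfect, then $TH(G)$ is the stable set polytope [4], so $G$ is exact.

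### 2.1. Transformations

We need two known transformations. If $x\in TH(G)$ is nonzero and $U$ is the Gram matrix of $(u_i)_{i\in V}$, then $U/e^Tx$ is feasible for (T1) and has value at least $e^Tx$ [5].

Conversely, let $X$ be feasible for (T1) with $\nu:=J\bullet X>0$. Put
$$h(X)_i:=\frac{(Xe)_i^2}{\nu X_{ii}},$$
with $h(X)_i=0$ if $X_{ii}=0$. Then $h(X)\in TH(G)$ and $e^Th(X)\ge\nu$ [16, Proposition 2.1 and (17)]. The algorithm of [16] makes its selection from $h(X)$.

**Lemma 2.1.** *Let $X$ and $\nu$ be as above, and let $x=h(X)$. For every $S\subseteq V$,*
$$\Big|\sqrt{x(S)}-\Big(\nu\sum_{i\in S}X_{ii}\Big)^{1/2}\Big|\le\sqrt{\vartheta-\nu}.$$

**Proof:** We have $\sqrt{x_i}\sqrt{\nu X_{ii}}=|(Xe)_i|$, also when $X_{ii}=0$, since row $i$ then vanishes. These numbers sum to at least $\nu$. Hence
$$\sum_{i\in V}\big(\sqrt{x_i}-\sqrt{\nu X_{ii}}\big)^2\le e^Tx-2\nu+\nu\le\vartheta-\nu.$$
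Now apply the triangle inequality in $\mathbb R^S$. □

**Lemma 2.2.** *If $G$ is exact and $i$ is good, then the graph $G'$ obtained by deleting $i$ and its neighbors is exact.*

**Proof:** We have $\alpha(G')=\alpha(G)-1$. Extend a representation of $x'\in TH(G')$ by $u_i=u_0$ and by zero vectors at the neighbors of $i$. This gives $x\in TH(G)$ with $e^Tx=e^Tx'+1$, so $\vartheta(G')=\alpha(G')$. If $x'$ is optimal, so is $x$. Then $x$ is a convex combination of maximum stable sets of $G$, and each of them contains $i$ because $x_i=1$. □

Thus, on an exact graph, repeatedly selecting a positive component of an optimal solution produces a maximum stable set.

### 2.2. Partitions and switches

Let $\Omega$ be a finite set with a distinguished element $c_0$, and let $\Pi_1,\dots,\Pi_r$ be partitions of $\Omega$. We define a graph $H$ in which each vertex $i$ has a *label* $P_i\subseteq\Omega$.

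- The set $C_0:=\Omega\setminus\{c_0\}$ is a clique. Its vertices are called *states*, and the state $\sigma$ has label $\{\sigma\}$.
- For each $\ell\ge1$ there is a clique $C_\ell$ with one vertex $[P]$, of label $P$, for each block $P$ of $\Pi_\ell$.
- Each block vertex is also adjacent to all states outside its label. There are no other edges.

The element $c_0$ is not a vertex, and we set $x_{c_0}=0$ and $u_{c_0}=0$. For $P\subseteq\Omega$, the sums $x(P)$ and $u(P)$ always run over states.

A *switch* is specified by two sets $\mathcal A,\mathcal B$ of vertices of $H$. It consists of two new adjacent vertices $v$ and $w$, with $v$ joined to $\mathcal A$ and $w$ joined to $\mathcal B$. Let $G$ be $H$ together with $s$ switches. The cliques $C_0,\dots,C_r$ and the switches partition $V$ into
$$\kappa:=r+1+s$$
cliques, so $\vartheta(G)\le\bar\chi(G)\le\kappa$.

**Lemma 2.3.** *If $\mathcal A$ and $\mathcal B$ are cliques for every switch, then deleting the $s$ edges $vw$ makes $G$ perfect. If $s=1$ and $\mathcal B$ is a clique, then $G-v$ is perfect.*

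**Proof:** Each $C_0\cup C_\ell$ induces the complement of a bipartite graph, which is perfect. Gluing perfect graphs along a clique preserves perfection, so $H$ is perfect. Adding a vertex whose neighbors form a clique is another such gluing. □

The next lemma is the source of the square roots.

**Lemma 2.4.** *Let $x\in TH(G)$ satisfy $e^Tx\ge\kappa-\epsilon$, and fix a representation.*

*(a) For every vertex $i$ of $H$, $\|u_i-u(P_i)\|\le\sqrt{2\epsilon}$. For every switch, $\|u_0-u_v-u_w\|\le\sqrt\epsilon$.*

*(b) Suppose that a switch has $a\in\mathcal A$ and $b\in\mathcal B$ with $P_a=P_b\cup\{c\}$ and $c\notin P_b$. Then*
$$x(P_b)\le\sqrt{x_c}+4\sqrt\epsilon.$$

**Proof:** The numbers $1-x(C)$, over the $\kappa$ cliques of the partition, are nonnegative and sum to at most $\epsilon$. By (1), this proves the claim about switches. For $\ell\ge1$ it also gives
$$\|u(C_\ell)-u(C_0)\|\le\sqrt{1-x(C_\ell)}+\sqrt{1-x(C_0)}\le\sqrt{2\epsilon}.$$
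For distinct $i,j\in C_\ell$, each of $u_i,u(P_i)$ is orthogonal to each of $u_j,u(P_j)$, because $P_i$ and $P_j$ are disjoint. So the vectors $u_i-u(P_i)$, $i\in C_\ell$, are pairwise orthogonal. Their sum is $u(C_\ell)-u(C_0)$, which proves (a) for block vertices. For states, (a) is trivial.

For (b), write
$$x(P_b)=\langle u_0-u_v-u_w,u(P_b)\rangle+\langle u_w,u(P_b)\rangle+\langle u_v,u(P_a)\rangle-\langle u_v,u_c\rangle.$$
The vectors $u_v$, $u_w$ and $u(P_b)$ have norm at most one. Since $u_w\perp u_b$ and $u_v\perp u_a$, the four terms are at most $\sqrt\epsilon$, $\sqrt{2\epsilon}$, $\sqrt{2\epsilon}$ and $\sqrt{x_c}$. Finally, $1+2\sqrt2<4$. □

In the other direction, feasible solutions can be built from signed weights on $\Omega$.

**Lemma 2.5.** *Let $\pi,z\in\mathbb R^\Omega$ with $\pi>0$ and $\pi(\Omega)=1$. Suppose that, for every switch,*
$$z(P_a)=0\quad(a\in\mathcal A),\qquad z(P_b)=\pi(P_b)\quad(b\in\mathcal B),\tag{2}$$
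*and that*
$$\Delta:=\sum_{\sigma\in\Omega}\big(z_\sigma-z_\sigma^2/\pi_\sigma\big)\ge0.\tag{3}$$
*Then there is $x\in TH(G)$ with $e^Tx=\kappa-\pi_{c_0}$ and $x_i=\pi(P_i)$ for every vertex $i$ of $H$.*

**Proof:** In $\mathbb R^\Omega\oplus\mathbb R$, let $u_0=((\sqrt{\pi_\sigma})_\sigma,0)$. For a vertex $i$ of $H$, let $u_i$ agree with $u_0$ on $P_i$ and vanish elsewhere. Adjacent vertices of $H$ have disjoint labels, so their vectors are orthogonal. For every switch put
$$u_v=\big((z_\sigma/\sqrt{\pi_\sigma})_\sigma,\sqrt\Delta\big),\qquad u_w=u_0-u_v.$$
Then $\|u_v\|^2=z(\Omega)=\langle u_0,u_v\rangle$. Hence $u_v\perp u_w$ and $\|u_w\|^2=\langle u_0,u_w\rangle$. The remaining orthogonality conditions are (2). The clique $C_0$ has weight $1-\pi_{c_0}$, and each of the other $\kappa-1$ cliques has weight one. □

## 3. Properties of approximate solutions

Both of our families contain the same chain. Let
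$$\Gamma:=\{c_0\}\cup\{b_k,c_k:1\le k<m\},$$
and for $1\le k<m$ put
$$B_k:=\{b_k,c_k\},\qquad A_k:=B_k\cup\{c_{k-1}\}.$$
The sets $B_k$ are pairwise disjoint, as are the sets $A_k$ with $k$ of a given parity.

Given positive numbers $p=(p_0,\dots,p_m)$, define weights on $\Gamma$ by
$$\pi_{b_k}=\pi_{c_k}=p_k,\qquad z_{c_k}=-2p_{k+1},\qquad z_{b_k}=2p_k+2p_{k+1}.\tag{4}$$
Then $z(A_k)=0$ and $z(B_k)=\pi(B_k)$ for $1\le k<m$. The set $B_k$ contributes $-2(p_k+2p_{k+1})^2/p_k$ to (3), and $c_0$ contributes $-2p_1-4p_1^2/p_0$. Hence $\Gamma$ contributes at least $-\Lambda(p)$, where
$$\Lambda(p):=\sum_{k=0}^{m-1}\frac{2(p_k+2p_{k+1})^2}{p_k}.$$

For $0<t\le1$ we use the sequence
$$p_k(t):=2^{-(m-k)}\,t^{2^{m-k}}.$$
It satisfies $p_k(t)\le p_{k+1}(t)/2$ and $p_{k+1}(t)^2/p_k(t)=4\cdot2^{-(m-k)}$. The $k$th term of $\Lambda(p(t))$ is therefore at most $50\cdot2^{-(m-k)}$. In summary,
$$\Lambda(p(t))\le50,\qquad\sum_{k<m}p_k(t)\le1,\qquad p_0(t)\le t^{2^m},\qquad p_m(t)=t.\tag{5}$$

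### 3.1. The error bound

For a graph with at least one bad vertex, let
$$\beta_G(\epsilon):=\max\{x_j:\ j\text{ bad},\ x\in TH(G),\ e^Tx\ge\vartheta(G)-\epsilon\}.$$
Proposition 3.1 of [16] states that $\beta_G(\epsilon)\le\epsilon$ for perfect $G$ and $0\le\epsilon\le1$.

**Theorem 3.1.** *For every $m\ge2$ there is an exact graph $F$ on $4m+6$ vertices, with $\alpha(F)=\bar\chi(F)=6$, that becomes perfect when two edges are deleted and satisfies*
$$\frac1{128}\,\epsilon^{2^{-m}}\le\beta_F(\epsilon)\le27\,\epsilon^{2^{-m}}\qquad(0\le\epsilon\le1).$$
*In particular, a solution with error at most $\delta$ can give weight $1/256$ to a bad vertex.*

**Proof:** Let $\Omega=\Gamma\cup\{q,o\}$, $B_m=\{q\}$ and $A_m=\{c_{m-1},q\}$. Take three partitions. The first contains $B_1,\dots,B_{m-1}$, the second the $A_k$ with odd $k\le m$, and the third the $A_k$ with even $k\le m$. Each is completed by one remainder block, which contains $o$. We write $[B_m]$ for the state $q$.

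Add one switch for each parity, with $\mathcal A=\{[A_k]\}$ and $\mathcal B=\{[B_k]\}$, where $k\le m$ runs over that parity. The resulting graph $F$ has $2m+m+(m+2)+4=4m+6$ vertices and $\kappa=6$. The sets $\mathcal A$ and $\mathcal B$ are cliques, since $q$ is adjacent to $[B_k]$ for $k<m$. By Lemma 2.3, deleting two edges makes $F$ perfect.

The state $o$, the three remainder blocks, and either vertex of each switch form a stable set. Thus $\alpha=\vartheta=\bar\chi=6$.

Let $x$ have error at most $\epsilon\le1$. Lemma 2.4(b) gives $x(B_1)\le4\sqrt\epsilon$ and $x(B_k)\le\sqrt{x(B_{k-1})}+4\sqrt\epsilon$ for $k\ge2$. Since $\sqrt7+4<7$, induction yields
$$x(B_k)\le7\epsilon^{2^{-k}}\qquad(1\le k\le m).\tag{6}$$

If $\epsilon=0$, all states other than $o$ have weight zero, and $x_o=1$. By Lemma 2.4(a), the remainder blocks have weight one and all other blocks have weight zero. Each switch has total weight one. So $x$ is a convex combination of the four stable sets above, and $F$ is exact.

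It follows that the bad vertices are the states other than $o$ and the vertices $[A_k],[B_k]$. For each such $j$, (6) gives $x(P_j)\le14\epsilon^{2^{-m}}$. By (1) and Lemma 2.4(a),
$$x_j\le\big(\sqrt{x(P_j)}+\sqrt{2\epsilon}\big)^2\le(\sqrt{14}+\sqrt2)^2\epsilon^{2^{-m}}\le27\epsilon^{2^{-m}}.$$

For the lower bound, let $\epsilon>0$, $t=\epsilon^{2^{-m}}$ and $\rho=1/256$. Use (4) with $p=\rho\,p(t)$. Put $\pi_q=z_q=2\rho t$, choose $\pi_o$ so that $\pi(\Omega)=1$, and put $z_o=\pi_o/2$. Then (2) holds. By (5), we have $\pi_o\ge1-4\rho$ and
$$\Delta\ge\frac{1-4\rho}{4}-50\rho>0.$$
Lemma 2.5 gives a solution with error $\pi_{c_0}\le\epsilon$ and $x_q=t/128$. □

### 3.2. Inverting the weights

In Theorem 3.1 some good vertices keep a large weight, so a more careful threshold might still succeed. The next family excludes this.

Fix an integer $N\ge1000$. Let $\Omega$ be the disjoint union of $\Gamma$, a set $O$ of 140 elements, and $Q=Q_1\cup\dots\cup Q_N$. The sets $Q_j$ are disjoint, $Q_1=\{q\}$, and $|Q_j|=m+N$ for $j\ge2$. Write $c=c_{m-1}$. The *terminal sets* are the sets $Q_j$ and the singletons in $O$.

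We take the following partitions, each completed by one remainder block:

- one containing $Q$ and $B_1,\dots,B_{m-1}$;
- for each parity, one containing $Q$ and the $A_k$, $k<m$, of that parity;
- for each terminal set $R$, one containing $R\cup\{c\}$ and $Q\setminus R$.

No block meets both $O$ and $Q$. We add a single switch with
$$\mathcal A=\{[A_k]:k<m\}\cup\{[R\cup\{c\}]:R\text{ terminal}\},\qquad\mathcal B=\{[B_k]:k<m\}\cup Q.$$
Here $\mathcal B$ contains the individual states of $Q$. Call the resulting graph $G_{m,N}$. It has $r=N+143$ and $\kappa=N+145$. With $Q':=Q\setminus\{q\}$, counting vertices gives
$$|Q'|=(N-1)(m+N),\qquad n=|Q'|+4m+3N+565\le(N+3)(m+N).\tag{7}$$
For fixed $N$, therefore, $n$ is linear in $m$.

**Lemma 3.1.** *For every $\tau\in[0,1]$ there is $x^\tau\in TH(G_{m,N})$ that is constant on $Q'$ and satisfies*
$$e^Tx^\tau\ge\kappa-\frac{\delta+\tau^2}{N},\qquad x^\tau(Q')\ge1-\frac{286}{N},\qquad x^\tau_{c_1}\ge\frac{\tau}{2N}.$$

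**Proof:** Use (4) with $p=p(1/2)+(\tau^2,\tau,0,\dots,0)$. Since $m\ge2$, we have $z_c=-2p_m=-1$. For $\tau>0$, apply the inequality
$$\frac{(a+a')^2}{b+b'}\le\frac{a^2}{b}+\frac{a'^2}{b'}\qquad(b,b'>0)$$
to the first two terms of $\Lambda$. Together with (5), this gives
$$\Lambda(p)\le50+2(\tau+2)^2+2\tau\le70.$$
The bound also holds for $\tau=0$.

Put $\pi_\sigma=z_\sigma=1/|Q_j|$ for $\sigma\in Q_j$. Put $\pi_o=2$ and $z_o=1$ for $o\in O$. Every terminal set has $z(R)=1$, so (2) holds. The elements of $Q$ contribute zero to (3), and each element of $O$ contributes $1/2$. Hence $\Delta\ge70-\Lambda(p)\ge0$.

By (5), $\pi(\Gamma)\le2+\tau^2+2\tau\le5$. Thus $M:=\pi(\Omega)$ lies between $N$ and $N+285$. Dividing $\pi$ and $z$ by $M$ preserves (2) and (3). Lemma 2.5 now gives $x^\tau$ with $e^Tx^\tau=\kappa-p_0/M$, $x^\tau(Q')=(N-1)/M$ and $x^\tau_{c_1}=p_1/M$. □

**Theorem 3.2.** *Let $m\ge2$ and $N\ge1000$. The graph $G=G_{m,N}$ is exact, $\alpha(G)=\bar\chi(G)=N+145$, and $G-v$ is perfect. The vertex $v$ and all states in $Q$ are bad. There is $x\in TH(G)$ with error at most $\delta$ such that*
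$$x_v\ge1-\frac{300}{N}\qquad\text{and}\qquad x_i\le\frac{300}{N}\quad\text{for every good vertex }i.$$

**Proof:** The set $\mathcal B$ is a clique, so $G-v$ is perfect by Lemma 2.3. For $o\in O$, the set $S_o:=\{w\}\cup\{i:o\in P_i\}$ is stable and has $\kappa$ vertices. Thus $\alpha=\vartheta=\bar\chi=\kappa$.

Let $x$ be optimal. Repeated use of Lemma 2.4(b) gives $u_\sigma=0$ for all $\sigma\in\Gamma$. In particular $u_c=0$, so Lemma 2.4(a) shows that $u_v\perp u(R)$ for every terminal set $R$. These vectors $u(R)$ sum to $u(C_0)=u_0$. Therefore $x_v=0$ and $x_w=1$.

Since $Q\cup\{w\}$ is a clique, $x(Q)=0$, and hence $x(O)=1$. By Lemma 2.4(a) again, $x=\sum_{o\in O}x_o\chi^{S_o}$. So $G$ is exact, and its good vertices are those of the sets $S_o$.

No label meets both $O$ and $Q$. Every good vertex, including $w$, is therefore adjacent to all of $Q$. Any $x\in TH(G)$ with error at most $\epsilon$ thus satisfies
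$$x_i\le1-x(Q)\quad(i\text{ good}),\qquad x_v\ge1-\epsilon-x_w\ge x(Q)-\epsilon.\tag{8}$$
Apply (8) to the vector $x^0$ of Lemma 3.1, whose error is at most $\delta/N$. □

For this solution, every threshold that admits a good vertex also admits $v$. Selecting a largest component fails as well.

### 3.3. Upper bounds

We next show that Theorems 3.1 and 3.2 have the right type of growth. We use two published results.

The first is Sturm's error bound [14]. Suppose that an affine subspace meets the positive semidefinite cone of order $k$. On bounded subsets of the cone, the distance to the intersection is then $O(\epsilon^{2^{-d}})$. Here $\epsilon$ is the distance to the subspace and $d\le k-1$ is the singularity degree.

The second is the quadratic case of a theorem of Jeronimo, Perrucci, and Tsigaridas [7, Theorem 1]. Let a nonempty compact set in $\mathbb R^k$, $k\ge2$, be defined by $l$ equations and weak inequalities. Suppose that these constraints and an objective are integer polynomials of degree at most two, with coefficients bounded in absolute value by $L\ge2k+2l$. If the minimum of the objective is nonzero, then its absolute value is at least $(2^{4+k/2}L)^{-k4^k}$.

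**Proposition 3.1.** *Let $G$ be an exact graph on $n$ vertices with at least one bad vertex.*

*(a) There is a constant $C_G$ such that $\beta_G(\epsilon)\le C_G\,\epsilon^{2^{-n}}$ for $0\le\epsilon\le1$.*

*(b) If $x\in TH(G)$ has error less than $2^{-2^{4(n+1)^2}}$, then $\{i:x_i\ge1/(2n)\}$ is nonempty and contains only good vertices.*

**Proof:** For (a), apply Sturm's bound to the Gram matrices of representations, which have order $n+1$, with the added equation $e^Tx=\alpha$. By exactness, bad components vanish on the intersection.

For (b), fix a bad vertex $j$. Minimize $\alpha-\sum_{i\in V}\|u_i\|^2$ over the representations in $\mathbb R^{n+1}$ that satisfy $2n\|u_j\|^2\ge1$. This set is compact. If it is nonempty, the minimum is positive by exactness.

There are $k=(n+1)^2$ variables and at most $k$ constraints, so we may take $L=4k$. The minimum is then at least $2^{-3k^24^k}\ge2^{-2^{4k}}$. Hence $x_j<1/(2n)$. On the other hand, $e^Tx>1/2$, so some component exceeds $1/(2n)$. □

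The worst Hölder exponent over exact graphs is thus $2^{-\Theta(n)}$, and two edges suffice to reach this order. By Sturm's bound, the optimal set for the graph $F$ has singularity degree at least $(n-6)/4$.

The theta *value* behaves much better than the solution.

**Proposition 3.2.** *If $G$ has $n$ vertices and $G-v$ is perfect for some vertex $v$, then $\vartheta(G)\le\alpha(G)+1-1/n$.*

**Proof:** Let $x\in TH(G)$ and $t=x_v$. Restricting $x$ to $G-v$ gives $e^Tx\le\alpha+t$. Each neighbor of $v$ has weight at most $1-t$. The vertices other than $v$ and its neighbors induce a perfect graph with stability number at most $\alpha-1$. Hence also $e^Tx\le\alpha+(n-1)(1-t)$. Finally, $\min\{t,(n-1)(1-t)\}\le1-1/n$. □

For such a graph and each of its induced subgraphs, a dual value $\lambda$ with error below $1/n$ gives the stability number as $\lfloor\lambda\rfloor$. The vertex deletion method of [4] therefore remains correct at this accuracy.

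## 4. The algorithm

One might hope that an interior-point solver avoids the solutions of Theorem 3.2. We show that staying near the central path forces it toward them.

For feasible solutions $X$ of (T1) and $(\lambda,y,Z)$ of (T2), the duality gap is
$$g:=X\bullet Z=\lambda-J\bullet X.$$
It is an affine function of the feasible pair, and $h(X)$ has error at most $g$. For $0<\gamma\le1$, the *wide neighborhood* $\mathcal N_\gamma$ consists of the feasible pairs with $X,Z\succ0$ and $\lambda_{\min}(XZ)\ge\gamma g/n$. The central path is $\mathcal N_1$. The next lemma is a form of the standard comparison between central points and near-optimal points.

**Lemma 4.1.** *For any graph $G$, consider a point of $\mathcal N_\gamma$ with gap $g$. If $x'\in TH(G)$ is nonzero and has error at most $\epsilon'$, then every clique $C$ satisfies*
$$\sum_{i\in C}\frac{x'_i}{X_{ii}}\le\frac{\vartheta n}{\gamma}\Big(1+\frac{\epsilon'}{g}\Big).$$

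**Proof:** Transform $x'$ into a feasible solution $X'$ of (T1) as in Section 2.1. Then $X'_{ii}\ge x'_i/\vartheta$. Since $\lambda\le\vartheta+g$, we also have $Z\bullet X'=\lambda-J\bullet X'\le g+\epsilon'$.

The neighborhood condition says that $Z\succeq(\gamma g/n)X^{-1}$. The block inverse formula gives $X^{-1}\succeq(X_{CC})^{-1}\oplus0$, and the principal submatrix $X_{CC}$ is diagonal because $C$ is a clique. Thus
$$g+\epsilon'\ge\frac{\gamma g}{n}\sum_{i\in C}\frac{X'_{ii}}{X_{ii}},$$
which proves the claim. □

For the rest of this section, $G=G_{m,N}$.

**Theorem 4.1.** *At every point of $\mathcal N_\gamma$ with $\delta\le g\le N^{-2}$, the vector $x=h(X)$ satisfies*
$$\min\{x(Q),x_v\}\ge\gamma-\frac{300}{N},\qquad x_i\le1-\gamma+\frac{300}{N}\quad\text{for every good vertex }i.$$
*In particular, the inversion of Theorem 3.2 holds along this entire part of the central path.*

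**Proof:** Let $D=\sum_{i\in Q'}X_{ii}\le1$. Apply Lemma 4.1 with $C=Q'$ and $x'=x^0$, whose error is at most $g/N$. The vector $x^0$ is constant on $Q'$, and $\sum_{i\in Q'}1/X_{ii}\ge|Q'|^2/D$. Using (7), we obtain
$$\vartheta D\ge\gamma\,\frac{|Q'|}{n}\,\frac{x^0(Q')}{1+1/N}\ge\gamma\Big(1-\frac4N\Big)\Big(1-\frac{286}N\Big)\Big(1-\frac1N\Big)\ge\gamma-\frac{291}N.$$
Put $\nu=J\bullet X\ge\vartheta-g$. Lemma 2.1 and $x(Q')\le1$ give
$$\vartheta D\le\nu D+g\le x(Q')+2\sqrt g+2g\le x(Q)+\frac3N.$$
Hence $x(Q)\ge\gamma-294/N$. The other claims follow from (8). □

A superlinearly convergent method could cross a doubly exponential range of gaps in few steps. This is impossible here for methods that move along segments in $\mathcal N_\gamma$, whatever their search directions and step lengths.

**Theorem 4.2.** *Every polygonal path in $\mathcal N_\gamma$ from a point with $g\ge\sqrt\delta$ to a point with $g\le\delta$ has at least*
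$$\frac{2^m}{8\log_2(8n^3/\gamma)}\tag{9}$$
*segments.*

**Proof:** We first show that every point of $\mathcal N_\gamma$ with $\delta\le g\le1$ satisfies
$$\frac{\gamma}{4n^3}\sqrt g\le X_{c_1c_1}\le\sqrt g.\tag{10}$$
Lemma 2.4(b) gives $h(X)_{c_1}\le4\sqrt g$. By Lemma 2.1,
$$\sqrt{\nu X_{c_1c_1}}\le2g^{1/4}+\sqrt g\le3g^{1/4}.$$
Since $\nu\ge\vartheta-1\ge9$, the upper bound follows.

For the lower bound, apply Lemma 4.1 with $C=\{c_1\}$ and $x'=x^\tau$, where $\tau=\sqrt g$. Its error is at most $2g/N\le g$. Thus $X_{c_1c_1}\ge\gamma\sqrt g/(4N\vartheta n)$, and both $N$ and $\vartheta$ are at most $n$.

Now take a segment in $\mathcal N_\gamma$ whose endpoints have gaps $1\ge g_1>g_2\ge\delta$. Consider the convex combination with coefficient $\theta=\sqrt{g_2/g_1}$ on the first endpoint. Its gap lies between $\sqrt{g_1g_2}$ and $g_1$. By (10) at the endpoints, its entry $X_{c_1c_1}$ is at most $\theta\sqrt{g_1}+\sqrt{g_2}=2\sqrt{g_2}$. The lower bound in (10) then gives
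$$\frac{\gamma}{4n^3}(g_1g_2)^{1/4}\le2\sqrt{g_2},\qquad\text{so}\qquad\frac{g_1}{g_2}\le\Big(\frac{8n^3}{\gamma}\Big)^4.$$

This applies to the part of each segment on which $\delta\le g\le\sqrt\delta$. On that part, $\log_2g$ ranges over an interval of length at most $4\log_2(8n^3/\gamma)$. These intervals must cover an interval of length $2^{m-1}$, which proves (9). □

**Corollary 4.1.** *Let $N\ge\max\{1000,600/\gamma\}$ and $0<\epsilon\le N^{-4}$. Suppose that the algorithm of [16], run on $G_{m,N}$ with tolerance $\epsilon$, makes its first selection from a point of $\mathcal N_\gamma$ with $\delta\le g\le\epsilon$. Then it selects a bad vertex, and its output is not a maximum stable set.*

*In particular, it fails if its solver starts with a gap of at least $\sqrt\delta$ and reaches the point used for this selection along a polygonal path in $\mathcal N_\gamma$ with fewer segments than (9). The tolerance $\alpha/(n+1)$ prescribed in [16] is covered whenever $m\ge2N^4$.*

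**Proof:** The graph has no vertex of degree at most one, so the preprocessing in [16] does nothing. Let $x=h(X)$ and fix a representation. For each $j$ we have $u_w\perp u(Q_j)$, and hence
$$x(Q_j)+\langle u_v,u_c\rangle=\langle u_0-u_v-u_w,u(Q_j)\rangle+\langle u_v,u(Q_j\cup\{c\})\rangle.$$
By Lemma 2.4(a), the right side has absolute value at most $(1+\sqrt2)\sqrt g$. Any two of the numbers $x(Q_j)$ therefore differ by at most $5\sqrt g$. Theorem 4.1 gives $x(Q)\ge300/N$, so
$$x_q\ge\frac{x(Q)}N-5\sqrt g\ge\frac{295}{N^2}>\epsilon.$$
Thus $q$ is a candidate for selection.

A state in $Q$ has exactly $r+1$ nonneighbors, namely $v$ and one block of each partition. Every other state has $r+2$. A block vertex has at least $2(r-1)>r+1$, since each partition has at least two blocks. The vertex $v$ misses all states, and $w$ misses all $3(N+140)$ blocks of the partitions indexed by terminal sets. So the states in $Q$ are exactly the vertices of largest degree, and the algorithm selects one of them. They are all bad.

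The second statement follows from Theorem 4.2. For the last one, (7) gives $\alpha/(n+1)\le2/m$. □

For fixed $\gamma$ and $N$, the bound (9) is exponential in $n$.

## 5. Concluding remarks

The rough accuracy in [16] depends on perfection in a strong sense. It is not enough for the relaxation to be exact, the stability number to be bounded, and the graph to be one vertex away from perfect. Even under all three conditions, the large components of a solution can point to the wrong vertices until the error is doubly exponentially small.

Our lower bounds concern this way of using the theta problem. The graphs themselves are easy instances of the stable set problem, as Proposition 3.2 shows for the second family. Our representations also have negative inner products, so the proofs do not apply to the strengthening of (T1) by $X\ge0$. Theorem 4.2 does not cover infeasible iterates or curved steps.

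Two questions remain open. The first is whether a single edge can have the effect that two edges have in Theorem 3.1. We need two switches because consecutive sets $A_k$ overlap and so cannot be blocks of one partition. The second is the precise worst-case order of $\log\log(1/\epsilon)$ needed for a largest component to be good in an exact graph. By Theorem 3.2 and Proposition 3.1, it is at least linear and at most quadratic in $n$.
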